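# SUMMING THE SCORES: A SIMPLER PROOF THAT STEP SELECTION SAVES EPISODES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Dynamic Episode Alignment (DEAL) trains a policy on the productive steps of its successes and the wasted steps of its failures. Its main theorem concerns a chain of $N$ subgoals. There, a constant number of episodes reliably reinforces the right action at a subgoal, while outcome-only credit needs a number linear in $N$. We give a simpler proof of the full theorem, sharp constants included. It rests on two observations: the outcome is a threshold function of the sum of the policy's scores, and one episode's update is close in mean square to a variable whose law does not depend on $N$. The classical central limit theorem then replaces the local limit theorem and the triangular-array argument of the original proof. The same approach strengthens two accompanying finite-$N$ bounds, without Fourier inversion or Wald's identity.

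## 1 INTRODUCTION

A policy gradient with a binary final reward gives all actions of an episode the same credit. DEAL (Anonymous, 2026) aligns the episode with a short success and discards the steps whose credit would have the wrong sign. The DEAL paper justifies this rule with the following result.

**Proposition 1** (Informal; Anonymous, 2026). *In the tabular model of Section 3.1, alignment identifies the subgoal of every step, and selected updates never reduce the success probability. Outcome-only updates can penalize progress. With the mean reward as baseline, they need order $N$ episodes to favor progress reliably at a given subgoal, whereas selected updates need a bounded number.*

Formally, Proposition 1 consists of that paper's Theorems 1 and 2, Proposition 2 and Theorem 3(d–f). Most of the work lies in the episode count. The original proof finds the mean update by differentiating a binomial tail and applying a local limit theorem. It then treats single episodes, growing batches and bounded batches by separate arguments. *Can one comparison handle all three?*

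We show that it can. Our contributions: **(i) A direct computation of the signal.** The mean updates of all subgoals add up to the expected positive part of an i.i.d. sum, with error at most one. **(ii) One coupling for the noise.** Replacing the outcome by an independent fair coin gives the variance, the sign probabilities and both batch limits. **(iii) A self-contained proof at full strength.** We prove all four statements under their original numbers, together with Theorem 3(a–c). Theorems 2(a), 3(b) and 3(c) come out stronger.

## 2 RELATED WORK

**The original proof.** Appendix E of Anonymous (2026) is the only earlier proof we know. We keep its geometric waiting times, its columnwise comparison of alignment paths, and its pairing of a failure's last advance with an earlier waste. Sections 3.2 and 3.3 mainly condense those arguments. That appendix also identifies the fair-coin limit law and uses its symmetry. Our simplification is in Section 3.4, where a coupling to this law and the sum of the scores replace the separate limit arguments.

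**Noise in outcome-only gradients.** The update studied here is the estimator of Williams (1992). Zhao et al. (2011) and Wei et al. (2026) bound its variance in terms of the horizon. Fu et al. (2026) obtain an exponentially small signal-to-noise ratio when success is exponentially rare. Proposition 1 instead concerns success probability near one half, and it requires exact constants.

**Threshold functions and couplings.** Summing correlations with the coordinates is the standard way to compute the total influence of the majority function (O'Donnell, 2014, Section 2.3). We apply this idea to geometric variables. Comparing normalized sums through a mean-square coupling of their terms is also classical (Mallows, 1972; Bickel & Freedman, 1981). Bobkov et al. (2020) give general bounds on point probabilities, related to the one in our proof of Theorem 3(b). We prove what we need from these ideas directly.

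## 3 WHY STEP SELECTION SAVES EPISODES: A SHORT PROOF

Three questions are treated in turn: which steps the alignment selects (Theorem 1), which way they move the policy (Proposition 2 and Theorem 2), and how many episodes each update needs (Theorem 3).

Besides the Chebyshev and Cauchy–Schwarz inequalities, we use three textbook facts (Billingsley, 1995, Sections 25 and 27). Here $\Rightarrow$ denotes convergence in distribution.

- **Central limit theorem (CLT).** If $U_i$ are i.i.d. with mean $0$ and variance $\sigma^2\in(0,\infty)$, then $n^{-1/2}\sum_{i\le n}U_i\Rightarrow\mathcal N(0,\sigma^2)$.
- **Slutsky's lemma.** If $U_n\Rightarrow U$ and $R_n$ tends in probability to a constant $c$, then $U_n+R_n\Rightarrow U+c$.
- **Convergence of means.** If $U_n\Rightarrow U$ and $\sup_n\mathbb EU_n^2<\infty$, then $\mathbb EU_n\to\mathbb EU$.

### 3.1 SETTING

**Definition 1** (Chain and policy). There are subgoals $\bar x_1,\dots,\bar x_N$ and a goal $\bar x_{N+1}$. A *decision* at $\bar x_k$ is an *advance* to $\bar x_{k+1}$ with probability $p_k=1/(1+e^{-\vartheta_k})$, and otherwise a *waste*. A waste returns to $\bar x_k$ after a fixed number $d_k\ge1$ of steps, through $d_k-1$ side states whose moves are forced. The state $\bar x_k$ and its side states have level $\kappa=k$. In the *pause-only model*, all $d_k=1$.

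An episode $x_1,a_1,\dots,x_T,a_T$ starts at $\bar x_1$. It stops on reaching the goal (a success, $y=1$), or else after $T_{\max}\ge N$ steps (a failure, $y=0$). Put $q=\Pr(y=1)$. A step is *productive* if it raises the level and *wasted* otherwise. The episode makes $m_k$ decisions at $\bar x_k$, of which $\xi_k\in\{0,1\}$ are advances.

**Definition 2** (Alignment and selection). Given state features $f$ and reference features $z^{\rm ref}_1,\dots,z^{\rm ref}_{T_{\rm ref}}$, the cell $(i,t)$ costs $C_{i,t}=\|z_i^{\rm ref}-f(x_t)\|$. A path starts at $(1,1)$, moves by $(1,1)$, $(1,0)$ or $(0,1)$, and pays for each of its cells. Let $D_{i,t}$ be the least cost of reaching $(i,t)$, as computed by dynamic time warping.

The alignment is any cheapest path to $(T_{\rm ref},T)$ for a success, and to $(i^\star,T)$ for a failure, where $i^\star$ is the smallest minimizer of $D_{i,T}$. Each cell $(i,t)$ on it matches step $t$ to reference step $i$. The following steps are *labeled wasted*:

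- a step $t<T$ that shares a reference step with step $t+1$;
- the last step of a failure, if $T\ge2$ and it shares a reference step with step $T-1$.

All other steps are *labeled productive*. DEAL selects the steps labeled productive in a success and those labeled wasted in a failure.

**Definition 3** (Updates). Episode $\tau$ receives an advantage $A_\tau$ by one of two rules. Rule (R) uses $y-b$ with a fixed $b\in(0,1)$. Rule (G), GRPO, standardizes the outcomes within a group and drops groups whose outcomes all agree. Under both, $A_\tau$ is positive for a success and negative for a failure. With step size $\alpha>0$ and weights $\omega_{\tau,t}>0$,
$$\Delta\vartheta=\alpha\sum_\tau A_\tau\sum_t\omega_{\tau,t}\nabla_\vartheta\log\pi(a_t\mid x_t).$$
The inner sum covers all steps in the *outcome-only* update and the selected steps in DEAL's.

**Assumption 1.** Each result says which of these conditions it uses.

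- (A1) Each step raises the level by $0$ or $1$, as in Definition 1.
- (A2) For every visitable non-goal state $x$, the unique minimizer of $\|f(x)-f(\bar x_j)\|$ over $j\le N$ is $j=\kappa(x)$.
- (A3) The reference has no waste: $T_{\rm ref}=N$ and $z_i^{\rm ref}=f(\bar x_i)$.
- (A4) Weights depend only on the episode: $\omega_{\tau,t}=\omega_\tau$.
- (A5) All $p_k\ge\frac12$.

**Scores.** The score $\partial_{\vartheta_k}\log\pi$ is $1-p_k$ for an advance at $\bar x_k$, $-p_k$ for a waste there, and $0$ for any other step. An episode's total score at subgoal $k$ is therefore
$$s_k=\xi_k-m_kp_k.\tag{1}$$

**Waiting times.** Let the chain run on past the step limit, and let $g_k$ count all its decisions at $\bar x_k$. The $g_k$ are independent, with $\Pr(g_k>n)=(1-p_k)^n$ for $n\ge0$. The goal is reached at time $S=\sum_k\big(1+d_k(g_k-1)\big)$, and $y=\mathbf 1\{S\le T_{\max}\}$.

With the other $g_j$ held fixed, let $B_k\in\{0,\dots,T_{\max}\}$ be the number of values of $g_k$ that give a success. Since $S$ increases with $g_k$,
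$$y=\mathbf 1\{g_k\le B_k\},\qquad q=1-\mathbb E(1-p_k)^{B_k}.\tag{2}$$
The law of $B_k$ does not involve $p_k$, and $B_k\ge1$ when all other $g_j$ equal $1$. Hence $q$ is strictly increasing in each $p_k$.

### 3.2 ALIGNMENT FINDS THE TRUE LEVELS

**Theorem 1** (The labels are correct). *Assume (A1)–(A3). However ties are broken, each step $t$ is matched to reference step $\kappa(x_t)$ alone. Consequently:*

*(a) in a success, all labels are correct and $N$ steps are productive;*

*(b) in a failure, the labels of the steps $t<T$ are correct and $i^\star=\kappa(x_T)$. If $T\ge2$, the last step is labeled wasted exactly when $\kappa(x_{T-1})=\kappa(x_T)$.*

*Proof.* By (A1), the cells $(\kappa(x_t),t)$ form a path $\Gamma$. By (A2) and (A3), it consists of the unique cheapest cell of each column $t$. Any other path to column $T$ meets every column and contains a cell outside $\Gamma$. As costs are nonnegative, it costs strictly more. Thus $\Gamma$ is the alignment of a failure. It is also the alignment of a success, since it then ends at $(N,T)$.

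Consecutive steps therefore share a reference step exactly when their levels agree, which gives the stated labels. A success raises the level $N$ times, the last time at step $T$. □

### 3.3 SIGN OF THE CREDIT

The *true advantage* of an action is the success probability after taking it minus the success probability before choosing, given the state and the time left.

**Proposition 2** (Outcome-only credit can have the wrong sign). *Under (A4), consider the outcome-only update from one episode.*

*(a) A success lowers $p_k$ exactly when $m_k>1/p_k$. If $p_k>\frac12$, a single waste is enough.*

*(b) A failure lowers $p_k$ if $\xi_k=1$ and $m_k<1/p_k$, which includes passing $\bar x_k$ without waste. It raises $p_k$ if $\xi_k=0$ and $m_k\ge1$. Such a $k$ exists unless the last action is an advance.*

*(c) For advances in successes and wastes in failures, $A_\tau$ never opposes the true advantage. For the other two kinds of decision, it opposes every nonzero true advantage. Under (A1)–(A3), DEAL selects only decisions of the first two kinds, except possibly an advance at a failure's last step. That advance has true advantage zero.*

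*Proof.* By Eq. 1, the update has the sign of $A_\tau(\xi_k-m_kp_k)$. This gives (a) and (b), since a failure that does not end with an advance has $\xi_k=0$ and $m_k\ge1$ at its final level.

For (c), let $H$ be the time the unlimited run takes from $\bar x_{k+1}$ to the goal. Finishing from $\bar x_k$ takes $1+H$ steps if the next action is an advance, and longer if it is a waste. So the advance has at least the value of the waste. The state's value is an average of the two, so advances have true advantage $\ge0$ and wastes have true advantage $\le0$.

Theorem 1 identifies the selected decisions. An advance at a failure's last step is made below level $N$ with one step left, where both actions have value zero. □

**Theorem 2** (Selected updates are monotone). *Assume (A1)–(A4). For every batch and every $\alpha>0$, DEAL's update has $\Delta\vartheta_k\ge0$ wherever $p_k\ge\frac12$. If (A5) also holds, then:*

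*(a) $q$ does not decrease, and it increases strictly if $\Delta\vartheta\ne0$;*

*(b) each mixed group under (G), and each success under (R), strictly raises every $\vartheta_k$;*

*(c) (A5) persists, so (a) and (b) apply to all later updates.*

*Proof.* By Theorem 1, a success contributes $\alpha\omega_\tau A_\tau(1-p_k)>0$ to each coordinate $k$. A failure with $w$ selected wastes and $a\in\{0,1\}$ selected advances at $\bar x_k$ contributes
$$\alpha\omega_\tau|A_\tau|\,\big(wp_k-a(1-p_k)\big).$$
If $a=1$, that advance is step $T$, and step $T-1$ also has level $k$. The first step at level $k$ is then a waste made before time $T$, so it is selected. Thus $w\ge a$ in all cases, and the contribution is nonnegative when $p_k\ge\frac12$.

Summing over episodes gives the first claim, (b) and (c). Part (a) follows from Eq. 2 by raising one coordinate at a time. □

### 3.4 HOW MANY EPISODES EACH UPDATE NEEDS

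Fix the policy, and take the pause-only model with rule (R) and unit weights. One episode's outcome-only update at subgoal $k$, divided by $\alpha$, is $X=(y-b)s_k$. Write $X^{\rm sel}$ for DEAL's counterpart. A bar with subscript $Q$ denotes the average of $Q$ independent copies, and $\Phi$ is the standard normal distribution function. Put
$$\nu_k=\mathbb EX,\qquad \mathrm{sd}_k^2=\operatorname{Var}X,\qquad \mathrm{SNR}_k=\nu_k/\mathrm{sd}_k,\qquad \chi_b=\pi\big[(1-b)^2+b^2\big].$$
In the *critical regime*, all $p_j$ equal a fixed $p\in(0,1)$, $T_{\max}=\lceil N/p\rceil$, and $N\to\infty$ with $k/N\to\bar k\in[0,1)$.

**Why summing the scores helps.** The unlimited run has score $Z_j=1-p_jg_j$ at subgoal $j$. These scores are independent, with mean $0$ and variance $1-p_j$. Let $W=\sum_jZ_j$. In the critical regime $W=N-pS$, so
$$y=\mathbf 1\{W\ge-\delta\},\qquad\delta=pT_{\max}-N\in[0,1).\tag{3}$$
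The outcome is thus a vote among the $N$ scores. Lemma A shows that the mean update is one voter's covariance with the result. Lemma B shows that removing one voter rarely changes the result.

**Lemma A** (Removing the step limit from the score). *For all $p_1,\dots,p_N$ and $T_{\max}\ge N$, we have $\mathbb Es_k^2=(1-p_k)\Pr(\xi_k=1)$ and*
$$\nu_k=\mathbb E[yZ_k]=\mathbb E\big[p_kB_k(1-p_k)^{B_k}\big]>0.$$

*Proof.* Condition on the observed episode. If $\xi_k=1$, then $Z_k=s_k$. If $\xi_k=0$, all the episode reveals about $g_k$ is that $g_k>m_k$. By memorylessness, $Z_k-s_k=1-p_k(g_k-m_k)$ then has conditional mean $0$ and variance $1-p_k$. Hence
$$\mathbb Es_k=\mathbb EZ_k=0,\qquad 1-p_k=\mathbb EZ_k^2=\mathbb Es_k^2+(1-p_k)\Pr(\xi_k=0).$$
Every success has $\xi_k=1$, so $\nu_k=\mathbb E[ys_k]=\mathbb E[yZ_k]=-\mathbb E[(1-y)Z_k]$. Given $B_k$, the failure event $g_k>B_k$ has probability $(1-p_k)^{B_k}$. On that event $Z_k$ has conditional mean $-p_kB_k$, again by memorylessness. This gives the last formula, which is positive because $\Pr(B_k\ge1)>0$. □

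**Lemma B** (Replacing the outcome by a coin). *In the critical regime, $q\to\frac12$. For each $N$ there is also a fair coin $\varepsilon\in\{0,1\}$, independent of $g_k$, such that $Y=(\varepsilon-b)Z_k$ satisfies*
$$\Pr(X\ne Y)\to0,\qquad\mathbb E(X-Y)^2\to0.$$
*The law of $Y$ does not depend on $N$.*

*Proof.* The CLT gives $W/\sqrt N\Rightarrow\mathcal N(0,1-p)$, so $q\to\frac12$ by Eq. 3.

The variable $y'=\mathbf 1\{W-Z_k\ge-\delta\}$ is independent of $g_k$, and it equals $y$ when $|W|>1+|Z_k|$. This event has probability tending to one, because the law of $Z_k$ is fixed and the normal limit has no atom at $0$. Hence $\Pr(y'=1)\to\frac12$. Using independent randomness, change $y'$ on an event of probability $|\Pr(y'=1)-\frac12|$ to make it a fair coin $\varepsilon$. Then $\varepsilon$ is independent of $g_k$, and $\Pr(\varepsilon\ne y)\to0$.

If $\xi_k=0$, then $g_1+\dots+g_k>N/p$, that is, $Z_1+\dots+Z_k<k-N$. By Chebyshev's inequality, this has probability at most $k/(N-k)^2\to0$. Since $X=Y$ whenever $\xi_k=1$ and $\varepsilon=y$, we get $\Pr(X\ne Y)\to0$.

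Finally, $|X|,|Y|\le g_k$, because each decision has score at most $1$ in absolute value. Cauchy–Schwarz gives $\mathbb E(X-Y)^2\le4\sqrt{\mathbb Eg_k^4\,\Pr(X\ne Y)}\to0$. □

Parts (d–f) below complete Proposition 1. They do not rely on the finite-$N$ results (a–c).

**Theorem 3** (Episode counts). *In the pause-only model with (R) and unit weights:*

*(a) $\nu_k=\partial q/\partial\vartheta_k>0$. When all $p_j=p$, it equals $\binom{T_{\max}}Np^N(1-p)^{T_{\max}-N+1}$.*

*(b) With $V=\sum_j(1-p_j)$, we have $\nu_k\le\dfrac{1-p_k}{2p_k\sqrt V}$. So $\nu_k=O(N^{-1/2})$ if $p_k$ is fixed and the other $p_j$ are bounded away from $1$.*

*(c) $\min(b,1-b)^2(1-p_k)\,q\le\mathbb EX^2\le\max(b,1-b)^2(1-p_k)$.*

*(d) In the critical regime, $q\to\frac12$ and, with $\mu=\sqrt{(1-p)/(2\pi)}$,*
$$\sqrt N\,\nu_k\to\mu,\qquad\mathrm{sd}_k^2\to\chi_b\mu^2=\tfrac12(1-p)\big[(1-b)^2+b^2\big],\qquad N\,\mathrm{SNR}_k^2\to1/\chi_b.$$
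*The probabilities $\Pr(X>0)$ and $\Pr(X<0)$ both tend to $\frac12\Pr(pg_1\ne1)$. This equals $\frac12$ unless $1/p$ is an integer.*

*(e) Always $\Pr(\bar X_Q\le0)\le1/(Q\,\mathrm{SNR}_k^2)$. In the critical regime, if $Q\to\infty$ and $Q/N\to r\in[0,\infty)$, then*
$$\Pr(\bar X_Q\le0)\to\Phi\big(-\sqrt{r/\chi_b}\big).\tag{4}$$
*For $0<\eta\le\frac12$, this limit is at most $\eta$ exactly when $r\ge\chi_b\Phi^{-1}(1-\eta)^2$. At $b=\frac12$, every sequence $Q_N$ with $\Pr(\bar X_{Q_N}>0)\ge1-\eta>\frac12$ for all large $N$ satisfies*
$$\liminf_N Q_N/N\ge\tfrac\pi2\,\Phi^{-1}(1-\eta)^2.$$
*The right side is about $4.25$ for $\eta=0.05$. Other baselines can escape this bound: for $p=0.999$ and $b=0.05$, the limit of $\Pr(\bar X_{10}>0)$ is $0.994$ to three decimals.*

*(f) Under (A1)–(A5), $X^{\rm sel}\ge0$, and $X^{\rm sel}=(1-b)(1-p_k)>0$ on every success. Thus $\Pr(\bar X_Q^{\rm sel}>0)\ge1-(1-q)^Q$. In the critical regime, this exceeds $1-\eta$ for any fixed $Q>\log_2(1/\eta)$ and all large $N$.*

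*Proof.* (a) Differentiating Eq. 2, with $dp_k/d\vartheta_k=p_k(1-p_k)$, gives the last expression in Lemma A.

Let $g'$ be a copy of $g_k$ independent of the run. Then $\Pr(g_k+g'=n+1)$ equals $np_k^2(1-p_k)^{n-1}$ for $n\ge1$, and $0$ for $n\le0$. Since $B_k=(T_{\max}-\sum_{j\ne k}g_j)^+$, Lemma A reads
$$\nu_k=\frac{1-p_k}{p_k}\Pr(S+g'=T_{\max}+1).\tag{5}$$
When all $p_j=p$, the sum $S+g'$ is the time of the $(N+1)$st head of a $p$-coin. The probability in Eq. 5 is then $\binom{T_{\max}}Np^{N+1}(1-p)^{T_{\max}-N}$.

(b) Keeping only the event $g'=1$ in Eq. 5 gives $\nu_j\ge(1-p_j)\Pr(S=T_{\max})$ for each $j$. Summing over $j$ and applying Cauchy–Schwarz,
$$V\Pr(S=T_{\max})\le\sum_j\nu_j=\mathbb E[yW]=\mathbb E\big[(y-\tfrac12)W\big]\le\tfrac12\sqrt V.$$
This holds for every $T_{\max}\ge N$, and the law of $S\ge N$ does not depend on $T_{\max}$. So every point probability of $S$, and hence of $S+g'$, is at most $1/(2\sqrt V)$. Now apply Eq. 5.

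(c) We have $X^2=(y-b)^2s_k^2$. Apply Lemma A with $q\le\Pr(\xi_k=1)\le1$.

(d) By symmetry, all $\mathbb E[yZ_j]$ are equal, so $N\nu_k=\mathbb E[yW]$. Equation 3 gives $|yW-W^+|\le1$. Therefore
$$\sqrt N\,\nu_k=\mathbb E\big(W/\sqrt N\big)^++O(N^{-1/2})\to\mu,$$
because $\mu$ is the expected positive part of $\mathcal N(0,1-p)$. The means converge since $\mathbb EW^2/N=1-p$ is bounded.

By Lemma B, the variance and the sign probabilities of $X$ tend to those of $Y$. Independence gives $\mathbb EY=0$ and $\mathbb EY^2=(1-p)\,\mathbb E(\varepsilon-b)^2=\chi_b\mu^2$. When $Z_k\ne0$, the coin makes the two signs of $Y$ equally likely.

(e) The first bound is Chebyshev's inequality, since $\nu_k>0$. For the rest, take $Q$ independent copies of the pair $(X,Y)$. For every $Q$,
$$\mathbb E\Big[\big(\sqrt Q\,(\bar X_Q-\bar Y_Q-\nu_k)\big)^2\Big]=\operatorname{Var}(X-Y),\qquad\Pr(\bar X_Q\ne\bar Y_Q)\le Q\Pr(X\ne Y).\tag{6}$$
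Suppose $Q\to\infty$ and $Q/N\to r$. Then $\sqrt Q\,\nu_k\to\mu\sqrt r$ by (d), and $\operatorname{Var}(X-Y)\to0$ by Lemma B. The CLT for the fixed law of $Y$ and Slutsky's lemma give $\sqrt Q\,\bar X_Q\Rightarrow\mathcal N(\mu\sqrt r,\chi_b\mu^2)$. This proves Eq. 4, and inverting $\Phi$ gives the condition on $r$.

For necessity, let $b=\frac12$ and suppose $r=\liminf Q_N/N$ is finite. Pass to a subsequence on which $Q_N/N\to r$ and $Q_N$ is either constant or tends to infinity. The law of $Y$ is symmetric, so in the constant case Eq. 6 gives $\Pr(\bar X_Q>0)\le\frac12+o(1)$, contrary to the hypothesis. Hence Eq. 4 applies, and $\chi_{1/2}=\pi/2$ gives the bound.

In the example, Eq. 6 shows that the limit is $\Pr(\bar Y_{10}>0)$. If all ten waiting times equal $1$, the average is positive unless all ten coins are $0$. If exactly one exceeds $1$, its term has a fair sign and size at least $0.0499$, while the other nine total at most $0.00855$ in size. These two cases contribute
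$$0.999^{10}(1-2^{-10})+\tfrac12\cdot10\cdot0.001\cdot0.999^9=0.99403\ldots$$
All remaining cases have total probability at most $\binom{10}2\,10^{-6}<0.00005$.

(f) The proof of Theorem 2 gives both claims about $X^{\rm sel}$. One success in the batch therefore makes the average positive. In the critical regime, $(1-q)^Q\to2^{-Q}<\eta$ by Lemma B. □

### 3.5 SCOPE AND COMPARISON OF THE PROOFS

The assumptions are those of the DEAL paper, so the result concerns tabular policies without a learned critic. We have only made explicit the range $\eta\le\frac12$, which the equivalence in Theorem 3(e) needs. Table 1 lists what the new argument replaces.

Table 1: Tools used for each claim.

| Claim | Anonymous (2026) | This proof |
|---|---|---|
| Monotonicity of $q$ | Quantile coupling, then integration of the gradient | Eq. 2 |
| Limit of the mean | Derivative of a binomial tail, local limit theorem | $N\nu_k=\mathbb EW^++O(1)$, CLT |
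| Variance and signs | Conditional CLT, dominated convergence | Lemma B |
| Growing batches | Lyapunov's theorem for arrays, Pólya's theorem | Lemma B, CLT |
| Bounded batches | Separate truncation and outcome-flipping argument | Lemma B, symmetry of $Y$ |
| Bound on the mean | Characteristic functions, Fourier inversion | Cauchy–Schwarz |
| Second moment | Wald's second identity | Lemma A |

Three conclusions are stronger than the originals. The strict increase in Theorem 2(a) now holds with detours as well as pauses. The lower bound in Theorem 3(c) is larger by a factor $1/p_k$. Theorem 3(b) implies the original bound for $N\ge2$,
$$\nu_k\le\frac{1-p_k}{p_k}\sqrt{\frac{\pi}{8\sum_{j\ne k}\Lambda_j}},\qquad\Lambda_j=\frac{1-p_j}{(2-p_j)^2},$$
because $\sum_{j\ne k}\Lambda_j\le V$ and $\frac14<\frac\pi8$. For $N=10$, $p=0.6$ and $T_{\max}=17$, the exact mean is $0.077$, our bound is $0.167$, and the original bound is $0.308$.

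## 4 CONCLUSION

DEAL's separation between linear and constant episode counts follows from viewing the outcome as a vote among $N$ independent scores. Their sum has size $\sqrt N$, so symmetry gives each subgoal a mean update of size $1/\sqrt N$. One score rarely decides the vote, so the noise is that of a fixed variable with a fair sign, and averaging it out takes order $N$ episodes. Step selection leaves no negative contributions, so one success is enough.

## REFERENCES

Anonymous. Dynamic episode alignment: Sample-efficient reinforcement learning of vision-language-action models. Submission to ICLR 2027, 2026.

Peter J. Bickel and David A. Freedman. Some asymptotic theory for the bootstrap. *Annals of Statistics*, 9(6):1196–1217, 1981.

Patrick Billingsley. *Probability and Measure*. Wiley, third edition, 1995.

Sergey G. Bobkov, Arnaud Marsiglietti, and James Melbourne. Concentration functions and entropy bounds for discrete log-concave distributions. arXiv:2007.11030, 2020.

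Preston Fu, Kevin Frans, Oleh Rybkin, Sergey Levine, and Aviral Kumar. Long-horizon language model reinforcement learning via progressive point matching. arXiv:2609.07303, 2026.

Colin L. Mallows. A note on asymptotic joint normality. *Annals of Mathematical Statistics*, 43(2):508–515, 1972.

Ryan O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

Jason Wei, George Pu, Jingxuan Fan, Yuan Xue, and Yuan Li. To critic or not to critic. arXiv:2611.32013, 2026.

Ronald J. Williams. Simple statistical gradient-following algorithms for connectionist reinforcement learning. *Machine Learning*, 8:229–256, 1992.

Tingting Zhao, Hirotaka Hachiya, Gang Niu, and Masashi Sugiyama. Analysis and improvement of policy gradient estimation. In *NIPS*, pp. 262–270, 2011.
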